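\documentclass[a4paper,11pt]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\setlist[enumerate]{label=(\roman*)}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\Hc}{\overline{\mathbb{H}}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\imag}{Im}

\begin{document}

\title{A Separation Theorem of Chebyshev-Markov-Stieltjes type
for rational Krylov subspaces with arbitrary poles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

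\section*{Abstract}

A rational Krylov subspace of a Hermitian matrix defines a rational Gaussian
quadrature formula for the spectral distribution of the initial vector.
The Separation Theorem of Chebyshev-Markov-Stieltjes (CMS Theorem), which
encloses this distribution between sums of quadrature weights, is known for
special choices of poles and fails in general.
We prove a separation theorem for arbitrary real, complex and infinite poles,
provided that no pole is an eigenvalue or a quadrature node.
If there are $d$ distinct poles up to conjugation, of any multiplicities, then
there is one set of at most $d-1$ exceptional nodes with the following property.
The CMS inequalities hold on the interval between any two nodes, once the
exceptional weights are removed from the lower bound and added to the upper
bound. The number $d-1$ is optimal.

For many distinct poles, we bound the quadrature error on every interval by
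$8+128\Lambda$ times the largest weight. Here $\Lambda\leq d$ is an effective
number of poles, defined by the upper envelope of their Poisson kernels.
Using this estimate, we show that a set of poles admits a bound by a fixed
multiple of the largest weight, uniformly in the matrix, the vector and the
Krylov dimension, if and only if it has no accumulation point on the extended
real axis. For poles outside a fixed Bernstein ellipse around the spectrum and
the nodes, the classical inequalities hold up to an explicit, exponentially
small term.

\medskip\noindent
\textit{Keywords: Chebyshev-Markov-Stieltjes inequalities, rational Krylov
subspaces, rational Gaussian quadrature, spectral distribution, harmonic measure}

\noindent\textit{2020 MSC: 65D32, 65F60, 42C05, 30C85, 30E05}

\section{Introduction and historical context}

A Hermitian matrix $A$ and a vector $u$ determine a measure $\mu_n$, which
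assigns to each eigenvalue the squared norm of the corresponding component
of~$u$. Projection onto a Krylov subspace of dimension $m$ gives a computable
measure $\mu_m$, with nodes $\theta_1<\dots<\theta_m$ and weights
$\rho_1,\dots,\rho_m$. We ask what $\mu_m$ reveals about $\mu_n$ when the
subspace is rational and its poles are arbitrary.

\subsection{Historical context and previous works}

For a polynomial Krylov subspace, $\mu_m$ is the Gaussian quadrature formula
of $\mu_n$, see~\cite{GM10,LS13}. The CMS Theorem~\cite[Section~3.41]{Sze75}
then gives
\begin{equation}\label{eq.classical}
\rho_{j+1}+\dots+\rho_{k-1}\leq\mu_n((\theta_j,\theta_k))
\leq\mu_n([\theta_j,\theta_k])\leq\rho_j+\dots+\rho_k,\qquad j<k.
\end{equation}
There are two standard proofs. One constructs polynomial majorants and
minorants of a step function by Hermite interpolation. The other counts the
sign changes of the difference of the two distribution functions,
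cf.~\cite{KS53}. Both depend on the fact that the derivatives of the exactly
integrated functions form a Chebyshev system. The general theory under
hypotheses of this kind is developed in~\cite{KN77}. Poss\'e's weighted form of
the inequalities, recalled in~\cite{LV16}, needs sign conditions on the
derivatives of the weight.

A rational Krylov subspace leads to a rational Gaussian quadrature
formula~\cite{LRW08}. If all poles are real and lie outside the spectral
interval, one is still in the setting of Chebyshev systems. Separation theorems
of this kind are given by Li~\cite{Li98} for Laurent polynomials, and by
Zemaite, Tisseur and Kannan~\cite{ZTK19} for the Shift-and-Invert Lanczos method.

The closest earlier work, and our starting point, is that of
Jawecki~\cite{Ja22}. For a single real pole, possibly inside the spectral
interval, he shows that the two distributions intertwine up to an additive
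constant. For a single non-real pole he proves the upper bound
in~\eqref{eq.classical} for neighboring nodes, using a lemma of
Golinskii~\cite{Go02}. He also treats extended Krylov subspaces with a shift
below the spectrum. Each case has its own majorants, and~\cite{Ja22} points out
that such results depend on the denominator. We know of no published separation
theorem for unrestricted poles. In that generality the Chebyshev property is
lost, and~\eqref{eq.classical} is false, see Section~\ref{sec.sharp}.

Our method is to follow the steepest descent lines of the logarithmic potential
of $\mu_n-\mu_m$. Graphs formed by such lines are familiar from the theory of
quadratic differentials~\cite{St84} and from the Newtonian graph of a
polynomial~\cite{STW88}. The relation between the critical points of a harmonic
function and the oscillation of its boundary values is classical as well,
see~\cite{Al87,Ma16}. The link to quadrature is that the poles of the Krylov
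subspace are critical points of the potential, and that their multiplicities
are exactly large enough to force the graph to be connected.

\subsection{Applications}

\paragraph{Certified estimates of spectral distributions.}
The inequalities~\eqref{eq.classical} are used to construct polynomial
preconditioners~\cite{FF94}, to select shifts in eigenvalue
computations~\cite{ZTK19}, and to bound the error of stochastic Lanczos
quadrature a posteriori~\cite{CTU21}.
Corollary~\ref{cor.computable}, Theorem~\ref{thm.Lambda} and
Corollary~\ref{cor.ellipse} provide computable bounds of this type, in exact
arithmetic, for rational methods. They cover cyclically repeated complex
shifts, extended Krylov subspaces of indefinite matrices, and adaptively chosen
poles.

\paragraph{Localization.}
One motivation of~\cite{Ja22} is to show that $\mu_m$ is small where $\mu_n$ is
small. Theorem~\ref{thm.main} gives such a statement for any $d$ distinct poles.
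In every interval $J$, the weights of all but at most $d+1$ of the nodes in $J$
add up to at most $\mu_n(J)$.

\subsection{Main contributions and overview of present work}

We assume throughout that no pole is an eigenvalue or a node. Conjugate poles
are identified, $d$ is the number of distinct poles, and
\[
\Delta=\sup\{|\mu_n(J)-\mu_m(J)|\colon J\subset\RR\text{ an interval}\},
\qquad \rho_{\max}=\max_k\rho_k .
\]
\begin{itemize}
\item Theorem~\ref{thm.main} shows that~\eqref{eq.classical} holds up to one
set of at most $d-1$ exceptional weights. It also gives an intertwining
property with one additive constant for each distinct pole. In particular,
$\Delta\leq(d+1)\rho_{\max}$. The numbers $d-1$ and $d+1$ are optimal for every
choice of multiplicities (Proposition~\ref{prop.sharpd}).
\item This says little when all poles are distinct. For that case,
Theorem~\ref{thm.Lambda} gives $\Delta\leq(8+128\Lambda)\rho_{\max}$, where
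$\Lambda\leq d$ is defined in~\eqref{eq.Lambda}. The quantity $\Lambda$ is
bounded independently of $m$ if the poles keep a fixed distance from an
interval containing the spectrum and the nodes. The order in $\Lambda$ is
optimal. We have not optimized the constants.
\item Theorem~\ref{thm.char} characterizes the sets of poles for which
$\Delta\leq C\rho_{\max}$ holds with $C$ independent of $A$, $u$ and $m$.
\item Corollary~\ref{cor.ellipse} gives the classical inequalities up to an
exponentially small term, for poles outside a fixed Bernstein ellipse.
\end{itemize}

Section~\ref{sec.setting} fixes the setting. In Section~\ref{sec.potential} we
study the potential and its graph of descent lines. The separation theorems are
proved in Section~\ref{sec.CMS}. Section~\ref{sec.sharp} contains the examples
and the characterization. Two auxiliary propositions are proved in
Appendix~\ref{app}.

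\section{Rational Krylov subspaces and rational Gaussian quadrature}
\label{sec.setting}

Let $A$ be Hermitian with respect to a given inner product. Let
$\lambda_1<\dots<\lambda_n$ be the eigenvalues in whose eigenspaces $u$ has a
nonzero component, let $|w_j|$ be the norms of these components, and put
$\mu_n=\sum_j|w_j|^2\delta_{\lambda_j}$. Let $2\leq m<n$. Choose poles
$s_1,\dots,s_{m-1}\in\CC\cup\{\infty\}$ outside the spectrum, and define
\[
q(\lambda)=\prod_{s_j\neq\infty}(\lambda-s_j),\qquad
\mathcal Q_m(A,u)=\{p(A)q(A)^{-1}u\colon p\in\Pi_{m-1}\}.
\]
Here $\Pi_k$ is the space of complex polynomials of degree at most $k$. We write
$\bar q$ for the polynomial with conjugate coefficients, so that
$q\bar q=|q|^2$ on $\RR$.

The \emph{Rayleigh quotient} $A_m$ is the compression of $A$ to
$\mathcal Q_m(A,u)$. Its eigenvalues $\theta_1<\dots<\theta_m$ are the zeros of
the orthogonal polynomial of degree $m$ for $|q|^{-2}\dd\mu_n$. Let
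$\rho_k=|c_k|^2$, where $c_k$ are the coefficients of $u$ in an orthonormal
eigenbasis of $A_m$. If no $\theta_k$ is a pole, these nodes and weights
integrate $\Pi_{2m-1}/|q|^2$ exactly against $\mu_n$. By uniqueness of Gaussian
quadrature, no other formula with $m$ nodes does so. Variants with one
preassigned node, such as rational Gauss-Radau formulae, are exact on
$\Pi_{2m-2}/|q|^2$. For these facts see~\cite[Sections~2--4.1]{Ja22}.

\paragraph{Standing assumption.}
We only use the weaker property. In Sections~\ref{sec.potential}
and~\ref{sec.CMS}, $\mu_m=\sum_k\rho_k\delta_{\theta_k}$ is any formula with real
nodes $\theta_1<\dots<\theta_m$, none of which is a pole, such that
\begin{equation}\label{eq.Q}
\int r\,\dd\mu_n=\sum_{k=1}^m\rho_k\,r(\theta_k),
\qquad r\in\Pi_{2m-2}/|q|^2 .
\end{equation}
We fix an interval $[a,b]$ which contains all $\lambda_j$ and $\theta_k$. For the
Rayleigh quotient, any interval containing the spectrum will do.

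Let $\HH$ be the open upper half-plane, $\partial\HH=\RR\cup\{\infty\}$, and
$\Hc=\HH\cup\partial\HH$. Conjugating a pole does not change~\eqref{eq.Q}, so we
reflect all poles into $\Hc$. The distinct points obtained are denoted by
$\sigma_1,\dots,\sigma_d$ and their multiplicities by $\nu_1,\dots,\nu_d$. The
point $\infty$ is counted like any other pole. Thus,
\begin{equation}\label{eq.mult}
\nu_1+\dots+\nu_d=m-1 .
\end{equation}

\paragraph{The error function.}
As in~\cite{Ja22}, we use the step functions
\[
\alpha_n(\lambda)=\mu_n((-\infty,\lambda]),\qquad
\alpha_m(\lambda)=\mu_m((-\infty,\lambda]),\qquad F=\alpha_n-\alpha_m .
\]
Taking $r=1$ in~\eqref{eq.Q} shows that $F=0$ outside $[a,b]$. We have
$\Delta=\max F-\min F$.

An eigenvalue $\lambda_j$ which is not a node is called a \emph{source}. Since
$m<n$, there is at least one source. Taking
$r=|q|^{-2}\prod_{i\neq k}(\lambda-\theta_i)^2$ in~\eqref{eq.Q} therefore gives
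$\rho_k>\mu_n(\{\theta_k\})$. Hence $F$ jumps up at the sources and down at the
nodes, and the intervals
\begin{equation}\label{eq.Ik}
I_k=[F(\theta_k),F(\theta_k-)]\qquad\text{have length}\qquad
0<|I_k|\leq\rho_k .
\end{equation}

\section{The complex potential of the quadrature error}\label{sec.potential}

Let $Z$ be the set of all sources and nodes. On $\Hc\setminus Z$ we define
\begin{equation}\label{eq.Phi}
\Phi(z)=V(z)+\ii H(z)=-\frac1\pi\int\log(z-\lambda)\,\dd F(\lambda),
\qquad 0\leq\arg(z-\lambda)\leq\pi ,
\end{equation}
with $V$ and $H$ real. The integral is a finite sum. Since $\int\dd F=0$, the
function $\Phi$ extends analytically across $\partial\HH\setminus Z$, including
the point $\infty$, and $\Phi(\infty)=0$. Its real part $V$ tends to $+\infty$
at the sources and to $-\infty$ at the nodes. Its imaginary part $H$ is bounded
and equals $F$ on $\RR\setminus Z$. Thus,
\[
H(z)=\int_a^b F(\lambda)P_z(\lambda)\,\dd\lambda,\qquad
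P_z(\lambda)=\frac1\pi\,\frac{\imag z}{|\lambda-z|^2},\qquad z\in\HH .
\]

For $z_0\in\Hc\setminus Z$, let $e(z_0)\geq1$ be the order of the zero of
$\Phi-\Phi(z_0)$ at $z_0$. At $\infty$ we use the coordinate $-1/z$. We call
$z_0$ \emph{critical} if $e(z_0)\geq2$. There are finitely many critical points,
because $\Phi'$ is a nonzero rational function.

\begin{proposition}\label{prop.crit}
We have $e(\sigma_\ell)\geq\nu_\ell+1$ if $\sigma_\ell\in\HH$, and
$e(\sigma_\ell)\geq2\nu_\ell+1$ if $\sigma_\ell\in\partial\HH$.
\end{proposition}
\begin{proof}
For $p\geq1$ and finite $z$,
\[
\Phi^{(p)}(z)=\frac{(p-1)!}{\pi}\int(\lambda-z)^{-p}\,\dd F(\lambda).
\]
The function $(\lambda-\sigma_\ell)^{-p}$ belongs to $\Pi_{2m-2}/|q|^2$ for
$p\leq\nu_\ell$ if $\sigma_\ell\in\HH$, and for $p\leq2\nu_\ell$ if
$\sigma_\ell\in\RR$. By~\eqref{eq.Q}, the corresponding derivatives vanish at
$\sigma_\ell$. If $\sigma_\ell=\infty$, then $\deg q=m-1-\nu_\ell$, so that
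$\lambda^p\in\Pi_{2m-2}/|q|^2$ for $p\leq2\nu_\ell$. In this case the claim
follows from the expansion
$\pi\Phi(z)=\sum_{p\geq1}p^{-1}z^{-p}\int\lambda^p\,\dd F(\lambda)$.
\end{proof}

The next proposition collects standard facts on the level lines of $H$.

\begin{proposition}\label{prop.level}
~
\begin{enumerate}
\item Near $z_0\in\Hc\setminus Z$, the set $\{z\in\Hc\colon H(z)=H(z_0)\}$
consists of analytic arcs issuing from $z_0$, called rays. There are $2e(z_0)$
rays if $z_0\in\HH$. There are $e(z_0)+1$ rays if $z_0\in\partial\HH$, and two
of them lie in $\partial\HH$. In their angular order, the rays are alternately
ascending and descending, i.e., $V$ strictly increases or strictly decreases
along them.
\item Near $\theta_k$ there is a conformal coordinate $\zeta$, which is real on
$\RR$ and satisfies $\zeta(\theta_k)=0$, $\zeta'(\theta_k)>0$, such that
\begin{equation}\label{eq.node}
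H=F(\theta_k)+|I_k|\,\frac{\arg\zeta}{\pi}.
\end{equation}
Thus exactly one line of level $y$ ends at $\theta_k$ if $y\in I_k$, and none
otherwise.
\item A descending ray, continued as long as it meets only noncritical points,
ends at a critical point or at a node. An ascending ray ends at a critical
point or at a source.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) In a suitable conformal coordinate, $\Phi-\Phi(z_0)=\pm\zeta^{e(z_0)}$.
If $z_0\in\partial\HH$, then $\Phi-\Phi(z_0)$ is real on $\partial\HH$ near
$z_0$, and $\zeta$ can be chosen such that $\Hc$ corresponds to
$\imag\zeta\geq0$.

(ii) Near $\theta_k$ we have
$\Phi=\ii F(\theta_k)+\pi^{-1}|I_k|\,(\log(z-\theta_k)+g(z))$, where $g$ is
analytic and real on $\RR$. Put $\zeta=(z-\theta_k)\exp g(z)$.

(iii) By (i), a level line continues uniquely within $\Hc$ through a noncritical
point. Consider a maximal continuation. If $V\to-\infty$ along it, then it
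converges to a node, and if $V\to+\infty$, to a source. Otherwise $\Phi$ has a
finite limit along the line. The cluster set of the line is then a connected
subset of $\Hc\setminus Z$ on which $\Phi$ is constant, hence a single point.
This point is critical by maximality.
\end{proof}

Let $o(z_0)$ be the number of descending rays at $z_0$. It equals $e(z_0)$ in
$\HH$ and is at least $\lfloor(e(z_0)+1)/2\rfloor$ on $\partial\HH$. With
Proposition~\ref{prop.crit} we obtain
\begin{equation}\label{eq.out}
o(z_0)\geq1\quad\text{for all }z_0,\qquad
o(\sigma_\ell)\geq\nu_\ell+1\quad\text{for }\ell=1,\dots,d .
\end{equation}

\paragraph{The descent graph.}
The vertices of the graph $G\subset\Hc$ are the nodes and the critical points.
Its edges are the descending rays of all critical points, continued as in
Proposition~\ref{prop.level}\,(iii) and oriented by decreasing $V$. By
uniqueness of the continuation, different edges meet only at vertices. The
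graph contains no source, and $H$ is constant on every path in $G$ which avoids
the nodes.

\begin{proposition}\label{prop.tree}
The graph $G$ is a tree. Moreover, $o(\sigma_\ell)=\nu_\ell+1$ for
$\ell=1,\dots,d$, and $o(z)=1$ at every other critical point $z$.
\end{proposition}
\begin{proof}
Suppose that $G$, regarded as an undirected graph, contains a cycle $\Gamma$.
This is a Jordan curve in $\Hc$. Of the two components of its complement in the
Riemann sphere, let $\Omega$ be the one which does not contain the lower
half-plane. Then $\Omega\subset\HH$, and $\Omega\cup\Gamma$ contains no source.
Hence $V$ attains a finite maximum on $\Omega\cup\Gamma$, at a point $z_0$. By
the maximum principle, $z_0\in\Gamma$.

Since $V$ is strictly monotone on the edges, $z_0$ is a critical point and both
edges of $\Gamma$ at $z_0$ are descending rays. These two rays divide a small
neighborhood of $z_0$ into two sectors. One of them lies in $\Omega$, hence in
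$\HH$. By Proposition~\ref{prop.level}\,(i) it contains an ascending ray, which
contradicts the choice of $z_0$.

Thus $G$ is a forest. Let $c\geq1$ be its number of components. The number of
edges is the number of vertices minus $c$. Together with~\eqref{eq.mult}
and~\eqref{eq.out}, this gives
\[
m-1=\sum_{\ell=1}^d\nu_\ell\leq\sum_{z\text{ critical}}\big(o(z)-1\big)=m-c .
\]
Therefore $c=1$ and equality holds, which proves all assertions.
\end{proof}

\section{The CMS Theorem for rational Krylov subspaces with arbitrary poles}
\label{sec.CMS}

\subsection{The case of \texorpdfstring{$d$}{d} distinct poles of arbitrary
multiplicity}

To each pole we attach the level $\gamma_\ell=H(\sigma_\ell)$. Thus
$\gamma_\ell=0$ for $\sigma_\ell=\infty$, and $\gamma_\ell=F(\sigma_\ell)$ for a
real pole. For a non-real pole, $\gamma_\ell$ is the quadrature error for the
function $-\pi^{-1}\arg(\sigma_\ell-\lambda)$.

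\begin{theorem}[A separation theorem for arbitrary poles]\label{thm.main}
Let the nodes and weights satisfy~\eqref{eq.Q}, where no pole is an eigenvalue
or a node.
\begin{enumerate}
\item There is a set $S\subset\{1,\dots,m\}$ with at most $d-1$ elements such
that, for all $1\leq j<k\leq m$,
\begin{equation}\label{eq.main}
\sum_{i\in\{j+1,\dots,k-1\}\setminus S}\rho_i
\;\leq\;\mu_n((\theta_j,\theta_k))
\;\leq\;\mu_n([\theta_j,\theta_k])
\;\leq\sum_{i\in\{j,\dots,k\}\cup S}\rho_i .
\end{equation}
\item There are sets $E_1,\dots,E_d$, with $|E_\ell|=\nu_\ell+1$ and with union
$\{1,\dots,m\}$, such that
\begin{equation}\label{eq.intertwine}
F(\theta_k)\leq\gamma_\ell\leq F(\theta_k-),\qquad k\in E_\ell .
\end{equation}
Any two of these sets are linked by a chain of them in which consecutive
members intersect.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $G'$ be the union of all paths in the tree $G$ which join two nodes.
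Let $S$ be the set of indices $i$ for which $\theta_i$ is not a leaf of $G'$.

Cutting $G'$ at these nodes produces at least $|S|+1$ subtrees, which have only
nodes in common. All leaves of these subtrees are nodes, so each subtree
contains a path between two nodes. On such a path, $V$ is maximal at a vertex
with two outgoing edges. By Proposition~\ref{prop.tree}, this vertex is a pole.
Hence $|S|+1\leq d$.

Now fix $j<k$ and follow the path in $G$ from $\theta_j$ to $\theta_k$. Let
$j=i_0,i_1,\dots,i_p=k$ be the indices of the nodes on it, in the order in which
they are visited. Then $i_1,\dots,i_{p-1}$ are distinct elements of
$S\setminus\{j,k\}$. Between $\theta_{i_{\tau-1}}$ and $\theta_{i_\tau}$, the
function $H$ has a constant value $h_\tau$. By~\eqref{eq.node},
\begin{equation}\label{eq.levels}
h_1\in I_j,\qquad h_p\in I_k,\qquad
h_\tau,\,h_{\tau+1}\in I_{i_\tau}\quad(1\leq\tau<p).
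\end{equation}

We determine the sign of $h_{\tau+1}-h_\tau$. Put $i=i_\tau$ and remove a small
half-disc $\{|\zeta|<\eps\}$ at $\theta_i$ from $\Hc$. What remains is a closed
Jordan domain. In it, the path consists of two disjoint arcs, which join two
points of the semicircle $|\zeta|=\eps$ to $\theta_j$ and $\theta_k$. The
endpoints of disjoint arcs cannot interlace on the boundary of a Jordan domain.
Therefore the point with the smaller $\arg\zeta$ is joined to that one of
$\theta_j,\theta_k$ which is met first when $\partial\HH$ is traversed from
$\theta_i$ to the right, passing through $\infty$ if necessary. This is
$\theta_k$ if $j<i<k$, and $\theta_j$ otherwise. From~\eqref{eq.node},
\eqref{eq.levels} and~\eqref{eq.Ik} we conclude
\[
-\rho_i\leq h_{\tau+1}-h_\tau\leq0\quad\text{if }j<i<k,\qquad
0\leq h_{\tau+1}-h_\tau\leq\rho_i\quad\text{otherwise}.
\]
Summing over $\tau$ and using $h_1\in I_j$ and $h_p\in I_k$, we arrive at
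\begin{align*}
\mu_n((\theta_j,\theta_k))-\sum_{j<i<k}\rho_i
&=F(\theta_k-)-F(\theta_j)\geq h_p-h_1\geq-\sum_{i\in S,\;j<i<k}\rho_i,\\
\mu_n([\theta_j,\theta_k])-\sum_{j\leq i\leq k}\rho_i
&=F(\theta_k)-F(\theta_j-)\leq h_p-h_1
\leq\sum_{i\in S\setminus\{j,\dots,k\}}\rho_i .
\end{align*}
This is~\eqref{eq.main}.

(ii) Mark one outgoing edge at each critical point. From any vertex, the marked
edges lead to a unique node, because $V$ decreases along them. They therefore
split the vertices of $G$ into $m$ subtrees, each containing exactly one node.
Contracting these subtrees gives a tree with vertex set $\{1,\dots,m\}$, whose
edges are the unmarked edges of $G$.

By Proposition~\ref{prop.tree}, every unmarked edge starts at a pole, and
exactly $\nu_\ell$ of them start at $\sigma_\ell$. In the contracted tree these
$\nu_\ell$ edges form a star. Let $E_\ell$ be the set of its $\nu_\ell+1$
vertices. The stars cover the contracted tree, which gives the covering and
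linking properties. For $k\in E_\ell$, the construction provides a descending
path in $G$ from $\sigma_\ell$ to $\theta_k$. On this path $H=\gamma_\ell$, so
$\gamma_\ell\in I_k$ by~\eqref{eq.node}.
\end{proof}

The set $S$ and the levels $\gamma_\ell$ depend on $\mu_n$. The bounds in the
following corollary depend only on the computed weights. We write $\Sigma_p$ for
the sum of the $p$ largest weights.

\begin{corollary}\label{cor.computable}
In the setting of Theorem~\ref{thm.main}, the
inequalities~\eqref{eq.classical} hold after the $d-1$ largest terms are deleted
from the lower bound, and the $d-1$ largest weights with index outside
$\{j,\dots,k\}$ are added to the upper bound (all of them, if there are fewer).
Moreover,
\begin{equation}\label{eq.Deltad}
\Delta\leq\Sigma_{d+1}\leq(d+1)\,\rho_{\max}.
\end{equation}
\end{corollary}
\begin{proof}
The first assertion is immediate from~\eqref{eq.main}. On the circle
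$\partial\HH$, the function $F$ decreases only at the nodes. Hence
$\Delta=F(\theta_k-)-F(\theta_j)$ for some $j$ and $k$. If $j=k$, then
$\Delta\leq\rho_k$. Otherwise,
\[
\Delta=\mu_n((\theta_j,\theta_k))-\sum_{j<i<k}\rho_i\quad(j<k),\qquad
\Delta=\sum_{k\leq i\leq j}\rho_i-\mu_n([\theta_k,\theta_j])\quad(k<j).
\]
In both cases~\eqref{eq.main} gives $\Delta\leq\sum_{i\in S\cup\{j,k\}}\rho_i$.
\end{proof}

\begin{remark}
Every index belongs to some $E_\ell$, so~\eqref{eq.intertwine} implies
\begin{equation}\label{eq.shifted}
\alpha_n(\theta_k)-\max_\ell\gamma_\ell\leq\rho_1+\dots+\rho_k
\leq\alpha_n(\theta_{k+1}-)-\min_\ell\gamma_\ell,\qquad 1\leq k<m .
\end{equation}
If all poles lie in $\partial\HH\setminus[a,b]$, then all levels vanish. This
covers the polynomial case and the extended Krylov subspaces
of~\cite[Section~4.5]{Ja22}. For one real pole $s$, the only level is $F(s)$,
which is the constant found in~\cite[Section~4.3]{Ja22}. For one non-real pole,
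$S$ is empty and~\eqref{eq.main} contains the bounds
of~\cite[Section~4.4]{Ja22}. The known results are thus recovered, in non-strict
form.
\end{remark}

\subsection{The case of many distinct poles}

If all poles are simple, then $d+1=m$ and~\eqref{eq.Deltad} is trivial. We now
show that poles with similar Poisson kernels need not be counted separately.
Let $d_0$ be the number of distinct poles in $[a,b]$. We define the
\emph{effective number of poles} by
\begin{equation}\label{eq.Lambda}
\Lambda=d_0+\int_a^b\max_{\sigma_\ell\in\HH}P_{\sigma_\ell}(\lambda)\,\dd\lambda ,
\end{equation}
where an empty maximum is zero. Each Poisson kernel has integral one over
$\RR$, so $\Lambda\leq d$.

\begin{theorem}\label{thm.Lambda}
In the setting of Theorem~\ref{thm.main}, let $[a,b]$ contain the eigenvalues
and the nodes. Then, for every $t>0$,
\begin{equation}\label{eq.thmLambda}
\Delta\leq(8+128\Lambda)\,t+2\sum_{\rho_k>t}\rho_k .
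\end{equation}
In particular, $\Delta\leq(8+128\Lambda)\rho_{\max}$ and
$\Delta\leq130\,\Sigma_{\lceil\Lambda\rceil+1}$.
\end{theorem}

The proof rests on the following estimate. It says that a saddle point in the
middle of a channel between two level lines must see the ends of the channel. A
\emph{crosscut} is a simple arc in $\HH$ with two distinct endpoints on
$\partial\HH$.

\begin{proposition}\label{prop.channel}
Let $\Omega\subset\HH$ be a Jordan domain whose boundary consists of at most two
crosscuts and a set $X\subset\RR$. Let $U$ be harmonic in $\Omega$ with
$|U|\leq2$, and with constant boundary value $1$ or $-1$ on each crosscut. If
$\sigma\in\Omega$ satisfies $\nabla U(\sigma)=0$ and $|U(\sigma)|\leq1/2$, then
\[
\int_X P_\sigma(\lambda)\,\dd\lambda>\frac1{16}.
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.Lambda}]
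Choose $\xi\in[0,4t)$ such that $\xi+2t\ZZ$ contains no value of $F$ and no value
of $H$ at a critical point. This excludes finitely many $\xi$. Put
$L=\xi+4t\ZZ$ and
\[
N(\xi)=\#\big(L\cap[\min F,\max F]\big),\qquad
N'(\xi)=\sum_{\rho_k>t}\#(L\cap I_k).
\]
We prove
\begin{equation}\label{eq.count}
N(\xi)\leq2\big(N'(\xi)+1+16\Lambda\big).
\end{equation}
The integral of $N$ over $[0,4t)$ is $\Delta$, and that of $N'$ is at most
$\sum_{\rho_k>t}\rho_k$. Hence~\eqref{eq.count} implies~\eqref{eq.thmLambda}.
We may assume $N(\xi)\geq1$.

\medskip\noindent\emph{Step 1: cells.}
By Proposition~\ref{prop.level}, the lines of $H$ with level in $\xi+2t\ZZ$ are
finitely many disjoint crosscuts, each joining a source to a node. We call those
with level in $L+2t$ \emph{walls}. The walls divide $\HH$ into Jordan domains,
called \emph{cells}. Every wall separates $\HH$. So the cells, as vertices, and
the walls, as edges, form a tree $T$.

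A point of $\Hc$ which is not in the closure of a wall has a neighborhood which
meets only one cell. We say that the point \emph{belongs} to this cell. All
points of a connected set which avoids the closures of the walls belong to the
same cell.

On each cell, $|H-y|<2t$ for a unique $y\in L$. We call the cell \emph{full} if
$H$ takes the value $y$ in it. Since $H$ takes every value in $(\min F,\max F)$
on $\HH$, there are at least $N(\xi)$ full cells.

\medskip\noindent\emph{Step 2: channels.}
Let $T'$ be the smallest subtree of $T$ containing all full cells. Its leaves are
full, and a finite tree has no more vertices of degree at least three than it
has leaves. Hence at least $N(\xi)/2$ full cells have degree at most two in~$T'$.

Remove from $\HH$ the walls which are edges of $T'$. Each remaining component
contains exactly one cell of $T'$. We call a component $\Omega$ a \emph{channel}
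if this cell $C$ is full and has degree at most two in $T'$. Thus there are at
least $N(\xi)/2$ channels. They are disjoint Jordan domains, each bounded by at
most two walls of $C$ and a set $X(\Omega)\subset\partial\HH$. The sets
$X(\Omega)$ overlap in at most finitely many points.

Let $y\in L$ be the value attached to $C$. On each wall of $C$ we have
$H=y\pm2t$. Each component of $\Omega\setminus C$ contains such a wall and no
full cell, so $H$ omits $L$ there. By continuity,
\begin{equation}\label{eq.osc}
|H-y|<4t\qquad\text{on }\Omega .
\end{equation}

\medskip\noindent\emph{Step 3: poles in the channels.}
The cell $C$ contains a crosscut of level $y$, which ends at a node $\theta_k$
with $y\in I_k$. Fix one such crosscut for every channel. The pair $(k,y)$
determines the crosscut, by Proposition~\ref{prop.level}\,(ii). Therefore
$\rho_k>t$ occurs for at most $N'(\xi)$ channels. We discard these.

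For any other channel, $I_k\subset[y-t,y+t]$. Thus no wall ends at $\theta_k$,
and $\theta_k$ belongs to $C$. Choose $\ell$ with $k\in E_\ell$. The proof of
Theorem~\ref{thm.main}\,(ii) gives a path from $\sigma_\ell$ to $\theta_k$ which
meets $Z$ only at $\theta_k$, and on which $H=\gamma_\ell\in I_k$. This path
avoids the closures of the walls. Consequently,
\begin{equation}\label{eq.poleinC}
\sigma_\ell\text{ belongs to }C,\qquad |H(\sigma_\ell)-y|\leq t .
\end{equation}

The arc $\partial\HH\setminus[a,b]$ belongs to a single cell, and so does each
pole in $[a,b]$. We discard the at most $1+d_0$ channels containing these cells.
For each remaining channel, $X(\Omega)\subset[a,b]$, and the pole
in~\eqref{eq.poleinC} is non-real and lies in $\Omega$.

\medskip\noindent\emph{Step 4: counting.}
By Proposition~\ref{prop.crit}, $\nabla H(\sigma_\ell)=0$. In view
of~\eqref{eq.osc} and~\eqref{eq.poleinC}, Proposition~\ref{prop.channel} applies
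to $U=(H-y)/(2t)$ on each remaining channel. So each of the corresponding sets
$X(\Omega)$ contributes more than $1/16$ to the integral in~\eqref{eq.Lambda},
and at most $16(\Lambda-d_0)$ channels remain. Altogether,
\[
N(\xi)/2\leq N'(\xi)+1+d_0+16(\Lambda-d_0),
\]
which proves~\eqref{eq.count}.

For the last two assertions, take $t=\rho_{\max}$, or let $t$ be the $p$-th
largest weight with $p=\lceil\Lambda\rceil+1\leq m$. In the second case,
$8+128\Lambda\leq128p$, and both $pt$ and $\sum_{\rho_k>t}\rho_k$ are at most
$\Sigma_p$.
\end{proof}

\begin{remark}\label{rmk.Lambda}
The following bounds on $\Lambda$ do not depend on $m$.
\begin{enumerate}
\item Let the $\sigma_\ell\in\HH$ lie in $N$ discs of radius $R$ for the
hyperbolic metric $|\dd z|/\imag z$. Harnack's inequality gives
$\Lambda\leq d_0+N\exp(R)$.
\item If all poles have distance at least $\eps$ from $[a,b]$, then
$\Lambda\leq(b-a)/(\pi\eps)$. This follows from
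$P_z(\lambda)\leq1/(\pi|\lambda-z|)$.
\item If $a>0$ and no pole lies in the open sector $|\arg z|<\varphi$, where
$0<\varphi\leq\pi/2$, then the same inequality gives
$\Lambda\leq\log(b/a)/(\pi\sin\varphi)$.
\end{enumerate}
\end{remark}

\subsection{The case of poles outside a Bernstein ellipse}

After an affine change of variable we may take $[a,b]=[-1,1]$. The map
$\psi(w)=(w+w^{-1})/2$ sends the unit disc conformally onto the complement of
$[-1,1]$ in the Riemann sphere. For $0<\varrho<1$, the set
$K_\varrho=\psi(\{|w|\leq\varrho\})$ is the closed exterior of a Bernstein ellipse.

\begin{corollary}\label{cor.ellipse}
In the setting of Theorem~\ref{thm.main}, let the eigenvalues and nodes lie in
$[-1,1]$ and the poles in $K_\varrho$. Then $\Lambda\leq(1+\varrho)/(1-\varrho)$,
and hence
\begin{equation}\label{eq.ell1}
\Delta\leq\Big(8+128\,\frac{1+\varrho}{1-\varrho}\Big)\rho_{\max}.
\end{equation}
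Furthermore, for $k=1,\dots,m-1$,
\begin{equation}\label{eq.ell2}
\alpha_n(\theta_k)-\eps_m\leq\rho_1+\dots+\rho_k\leq\alpha_n(\theta_{k+1}-)+\eps_m,
\end{equation}
where
\[
\eps_m=\frac{4\varrho\,\|u\|^2}{\pi(1-\varrho)}
\Big(\frac{2\varrho}{1+\varrho^2}\Big)^{2m-2}.
\]
\end{corollary}
\begin{proof}
Let $\sigma\in K_\varrho\cap\HH$ and $X\subset[-1,1]$. The harmonic measure of $X$
at $\sigma$ can only increase when $\HH$ is replaced by the complement of
$[-1,1]$. By Harnack's inequality in the variable $w$, it is then at most
$(1+\varrho)/(1-\varrho)$ times the harmonic measure of $X$ at $\infty$, which is
the arcsine measure. Therefore
\[
P_\sigma(\lambda)\leq\frac{1+\varrho}{1-\varrho}\,\frac1{\pi\sqrt{1-\lambda^2}},
\qquad -1<\lambda<1 .
\]
This gives the bound on $\Lambda$, and~\eqref{eq.ell1} follows from
Theorem~\ref{thm.Lambda}.

By~\eqref{eq.shifted}, it remains to show $|\gamma_\ell|\leq\eps_m$. We may assume
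$\|u\|=1$. The function $\Phi\circ\psi$ extends to the unit disc as
\[
\Psi(w)=-\frac1\pi\int\log(1-2\lambda w+w^2)\,\dd F(\lambda),\qquad\Psi(0)=0 .
\]
For a probability measure $\mu$ on $[-1,1]$ we can write
\begin{equation}\label{eq.Schur}
\int\frac{1-w^2}{1-2\lambda w+w^2}\,\dd\mu(\lambda)
=\frac{1+wf_\mu(w)}{1-wf_\mu(w)},\qquad |w|<1,
\end{equation}
with $f_\mu$ analytic and $|f_\mu|\leq1$. This follows from the Schwarz lemma,
because the left-hand side has positive real part and equals $1$ at $w=0$. The
integrand equals $1-w\,\partial_w\log(1-2\lambda w+w^2)$. Subtracting the
identities for $\mu_n$ and $\mu_m$, we obtain
\begin{equation}\label{eq.Psi}
\pi\Psi'(w)=\frac{2\,(f_{\mu_n}(w)-f_{\mu_m}(w))}
{(1-wf_{\mu_n}(w))(1-wf_{\mu_m}(w))}.
\end{equation}
By Proposition~\ref{prop.crit} and conjugation symmetry, $\Psi'$ has at least
$2m-2$ zeros in $|w|\leq\varrho$, counted with multiplicity. If $B$ is a Blaschke
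product formed with $2m-2$ of them, then $|f_{\mu_n}-f_{\mu_m}|\leq2|B|$. On
$|w|\leq\varrho$, each factor of $B$ has modulus at most $2\varrho/(1+\varrho^2)$.
Thus,
\[
|\Psi'(w)|\leq\frac4{\pi(1-|w|)^2}\Big(\frac{2\varrho}{1+\varrho^2}\Big)^{2m-2},
\qquad|w|\leq\varrho .
\]
Integration along a radius gives $|\Psi|\leq\eps_m$ on this disc, and hence
$|\gamma_\ell|\leq\eps_m$.
\end{proof}

\begin{remark}
The results of this section remain true if $\mu_n$ is replaced by a positive
measure on $[a,b]$ with infinite support, for which the functions
in~\eqref{eq.Q} are integrable. Its total mass then replaces $\|u\|^2$. By the
Richter-Tchakaloff theorem~\cite[Chapter~1]{Sch17}, the integrals of finitely
many integrable functions are reproduced by a positive measure with finitely
many atoms, lying in any prescribed set of full measure. Apply this on $[a,b]$
without the poles, to a basis of $\Pi_{2m-2}/|q|^2$, the functions
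$\arg(\sigma_\ell-\lambda)$, and the indicator functions of the nodes, of the
intervals which they delimit, and of any one further interval. The resulting
measure has a source, and this is the only use we made of $m<n$.
\end{remark}

\section{Sharpness and admissible sets of poles}\label{sec.sharp}

All examples in this section are Rayleigh quotients, so they have the full
exactness $\Pi_{2m-1}/|q|^2$. We begin with the characterization.

\begin{theorem}\label{thm.char}
For a nonempty set $K\subset\CC\cup\{\infty\}$, the following are equivalent.
\begin{enumerate}
\item There is a constant $C$ such that the Rayleigh quotient satisfies
$\Delta\leq C\rho_{\max}$ for all Hermitian $A$, all $u$, all $2\leq m<n$, and all
poles $s_1,\dots,s_{m-1}\in K$ which are neither eigenvalues nor nodes.
\item The set $K$ has no accumulation point on $\RR\cup\{\infty\}$.
\end{enumerate}
If \textup{(ii)} fails, then for every $m\geq2$ the supremum of
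$\Delta/\rho_{\max}$ equals the trivial bound $m$.
\end{theorem}

To construct examples, we prescribe the Cauchy transform of $\mu_n-\mu_m$.

\begin{proposition}\label{prop.real}
Let $\deg q=m-1$. Let $D(z)=\sum_i\kappa_i/(z-x_i)$ be a finite sum with distinct
real $x_i$ and real $\kappa_i\neq0$, exactly $m$ of the $\kappa_i$ being negative.
Assume that $q\bar q$ divides the numerator of $D$ in lowest terms, and that
$z^2D(z)$ has a finite nonzero limit at $\infty$. Then there are Hermitian
matrices $A$ and vectors $u$ for which the Rayleigh quotient of
$\mathcal Q_m(A,u)$ has the nodes $\{x_i\colon\kappa_i<0\}$, and for which
$\mu_n$ and $\mu_m$ are arbitrarily close in total variation to
\[
\sum_{\kappa_i>0}\kappa_i\delta_{x_i}\qquad\text{and}\qquad
\sum_{\kappa_i<0}|\kappa_i|\delta_{x_i},\qquad\text{respectively}.
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

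\begin{proof}[Proof of Theorem~\ref{thm.char}]
Assume (ii). Then $K$ has finitely many real points, and its finite non-real
points lie in a compact subset of $\CC\setminus\RR$. By
Remark~\ref{rmk.Lambda}\,(i), $\Lambda$ is bounded in terms of $K$ alone, and
Theorem~\ref{thm.Lambda} gives (i).

Now let $K$ accumulate at a real point, which we translate to $0$. Fix $d=m-1$
and a small $\eps>0$. Put $y_0=1$, and for $j=1,\dots,d$ choose successively
\[
s_j\in K\quad\text{with}\quad 0<r_j:=|s_j|\leq\eps y_{j-1},
\qquad\text{and}\qquad y_j=r_j^2/y_{j-1}.
\]
Then $y_j\leq\eps r_j$. Define
\[
D(z)=-\frac{2}{\prod_{k=0}^d(z^2-y_k^2)}\,
\prod_{j=1}^d\frac{(z-s_j)(z-\bar s_j)(z+2r_j)}{z-2r_j}.
\]
Let $|z|=y_k$. Up to a factor $1+O(\eps)$, the $j$-th factor of the second
product is $-r_j^2$ for $j\leq k$ and $z^2$ for $j>k$. Likewise, $z^2-y_j^2$ is
$-y_j^2$ for $j<k$ and $z^2$ for $j>k$. Since $r_j^2/y_{j-1}^2=y_j/y_{j-1}$,
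\[
(z^2-y_k^2)\,D(z)=-2y_k\,(1+O(\eps)),\qquad|z|=y_k .
\]
So the residue of $D$ is $-1+O(\eps)$ at $y_k$ and $1+O(\eps)$ at $-y_k$.

The positive poles of $D$ are $y_d<2r_d<y_{d-1}<\dots<2r_1<y_0$. The numerator
does not change sign on the positive axis, so the residues at these points
alternate in sign. Hence the residues at the points $2r_j$ are positive, and $D$
has exactly $m$ negative residues. Also $z^2D(z)\to-2$.

Proposition~\ref{prop.real} now gives examples in which all weights are
$1+O(\eps)$. The negative half-axis contains no node and has $\mu_n$-measure
$m+O(\eps)$. Thus $\Delta/\rho_{\max}\to m$ as $\eps\to0$. Since $m$ is arbitrary,
(i) fails.

If $K$ accumulates at $\infty$, construct $D$ for the set $\{-1/s\colon s\in K\}$
and use $z^{-2}D(-1/z)$ instead. This substitution preserves residues and
exchanges the two half-axes. Proposition~\ref{prop.real} applies because
$D(0)\neq0$.
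\end{proof}

Next we show that Theorem~\ref{thm.main} is sharp, however large the
multiplicities are.

\begin{proposition}\label{prop.sharpd}
Let $\nu_1,\dots,\nu_d\geq1$ be given. For each of the two outer inequalities
in~\eqref{eq.main}, there is a Rayleigh quotient, with $d$ distinct poles in $\HH$
of these multiplicities, for which no set $S$ with fewer than $d-1$ elements
suffices. In these examples, $\Delta/\rho_{\max}$ can be made arbitrarily close
to $d+1$.
\end{proposition}
\begin{proof}
Let $x\in\{-1,1/4\}$ and
\[
D_0(z)=\frac1{z-x}-\frac1{d+1}\sum_{k=0}^d\frac1{z-k}
=\Big(x-\frac d2\Big)\frac{\prod_{\ell=1}^d(z-\tau_\ell)}{(z-x)\prod_{k=0}^d(z-k)} .
\]
The zeros $\tau_\ell$ are real and distinct. Indeed, $D_0$ changes sign in each
interval $(k-1,k)$, $1\leq k\leq d$, which does not contain $x$, and for $x=1/4$
it also changes sign in $(-\infty,0)$. Put $\sigma_\ell=\tau_\ell+\ii\eps$ and
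\[
D(z)=D_0(z)\prod_{\ell=1}^d
\frac{((z-\tau_\ell)^2+\eps^2)^{\nu_\ell}}
{\prod_{p=0}^{2\nu_\ell-1}(z-\tau_\ell-p\eps)} .
\]
For small $\eps>0$, the numerator of $D$ is $(x-d/2)\,q\bar q$. The denominator
has $d+2+\sum_\ell(2\nu_\ell-1)=2m$ simple real zeros. The residues therefore
alternate in sign, and Proposition~\ref{prop.real} applies.

As $\eps\to0$, the residues at $x,0,1,\dots,d$ tend to those of $D_0$, and the
others are $O(\eps^2)$. We thus obtain examples in which, in total variation,
\[
\mu_n\to\delta_x,\qquad\mu_m\to\frac1{d+1}\sum_{k=0}^d\delta_k .
\]
For $x=-1$, the lower bound on the interval $(0,d)$ requires the nodes
$1,\dots,d-1$ to be exceptional. For $x=1/4$, the upper bound on $[0,1]$
requires the nodes $2,\dots,d$ to be exceptional. In both cases $\Delta\to1$ and
$\rho_{\max}\to1/(d+1)$.
\end{proof}

Since $\Lambda\leq d$, these examples also show that the order in $\Lambda$ of
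Theorem~\ref{thm.Lambda} cannot be improved. The last example does the same for
the order $(1-\varrho)^{-1}$ in~\eqref{eq.ell1}. It also shows that regularly
spaced nodes with equal weights do not guarantee a small error.

\begin{proposition}
Let $m\geq4$ and $\varrho=2^{-1/(2m-2)}$. There are a Hermitian matrix with
spectrum in $[-1,1]$, a unit vector, and poles in $K_\varrho$, such that the
Rayleigh quotient has the nodes $\cos\frac{(2k-1)\pi}{2m}$, $k=1,\dots,m$, all
weights equal $1/m$, and
\[
\Delta>\frac1{10}\geq\frac1{60}\,\frac{1+\varrho}{1-\varrho}\,\rho_{\max}.
\]
\end{proposition}
\begin{proof}
Let $\mu_m$ have the stated nodes and weights. Let $\mu$ be the image under
$\lambda=\cos\phi$ of the probability measure
\[
\frac{3}{5-4\cos2\phi}\,\frac{\dd\phi}{\pi},\qquad0\leq\phi\leq\pi .
\]
The integrand in~\eqref{eq.Schur} equals $1+2\sum_{p\geq1}w^p\cos p\phi$. This
gives $f_\mu(w)=w/2$ and $f_{\mu_m}(w)=-w^{2m-1}$. The difference of these
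functions vanishes at $0$ and at the solutions of $w^{2m-2}=-1/2$. The images of
these solutions under $\psi$ are $m-1$ distinct non-real conjugate pairs
$s_j,\bar s_j\in K_\varrho$.

By~\eqref{eq.Psi}, with $\mu$ in place of $\mu_n$, the measures $\mu$ and $\mu_m$
give the same integrals to $1$, $\lambda$, $(\lambda-s_j)^{-1}$ and
$(\lambda-\bar s_j)^{-1}$. These functions span $\Pi_{2m-1}/|q|^2$.

Let $J=[-1/\sqrt2,1/\sqrt2]$. On $J$ we have $\cos2\phi\leq0$, so $\mu(J)<3/10$.
On the other hand, $\mu_m(J)\geq\lfloor m/2\rfloor/m\geq2/5$.

For $n>m$, let $\mu_n$ be $|q|^2$ times the $n$-point Gaussian formula of
$|q|^{-2}\dd\mu$. It has the same integrals as $\mu$ on $\Pi_{2m-1}/|q|^2$, and
it converges weakly to $\mu$. For large $n$, a diagonal matrix and a vector with
spectral measure $\mu_n$ therefore give $\Delta>1/10$. Finally,
\[
\frac{1+\varrho}{1-\varrho}=\coth\frac{\log2}{4m-4}
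\leq1+\frac{4m-4}{\log2}\leq6m .\qedhere
\]
\end{proof}

\appendix
\section{Proofs of auxiliary results}\label{app}

\begin{proof}[Proof of Proposition~\ref{prop.channel}]
Map the unit disc conformally onto $\Omega$, sending $0$ to $\sigma$. By
Carath\'eodory's theorem, the map extends to a homeomorphism of the closures.
The pull-back of $U$ is the Poisson integral of a function $U^*$ on the unit
circle, with $|U^*|\leq2$. The assumptions at $\sigma$ read
\[
\Big|\frac1{2\pi}\int_0^{2\pi}U^*\,\dd\phi\Big|\leq\frac12,\qquad
\int_0^{2\pi}U^*\exp(-\ii\phi)\,\dd\phi=0 .
\]
The crosscuts correspond to at most two arcs of the circle. Let $2\pi\eta$ be the
length of the rest of the circle, so that $\eta$ is the harmonic measure of $X$ in
$\Omega$ at $\sigma$.

Choose a function $g$ with values $\pm1$ which agrees with $U^*$ on these arcs,
and for which $\{g=1\}$ is a single arc, possibly empty or the whole circle. Then
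\[
\frac1{2\pi}\int_0^{2\pi}|U^*-g|\,\dd\phi\leq3\eta .
\]
The mean $g_0$ of $g$ therefore satisfies $|g_0|\leq1/2+3\eta$. The arc
$\{g=1\}$ has length $\pi(1+g_0)$, and so
\[
3\eta\geq\Big|\frac1{2\pi}\int_0^{2\pi}g\exp(-\ii\phi)\,\dd\phi\Big|
=\frac2\pi\cos\frac{\pi g_0}2
\geq\frac2\pi\,(1-|g_0|)\geq\frac2\pi\Big(\frac12-3\eta\Big).
\]
Hence $\eta\geq1/(6+3\pi)>1/16$. Since $\Omega\subset\HH$, the monotonicity of
harmonic measure in the domain gives $\eta\leq\int_XP_\sigma\,\dd\lambda$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop.real}]
Let $\kappa=\lim_{z\to\infty}z^2D(z)$. For small $\eta>0$, put
$D_\eta(z)=D(z)/(1+\eta\kappa z)$. The residue of $D_\eta$ at $x_i$ tends to
$\kappa_i$ as $\eta\to0$. At the additional pole $-1/(\eta\kappa)$, the residue is
$\eta\kappa^2(1+o(1))>0$. Let $\mu_n$ and $\mu_m$ be the positive and negative
parts of the signed measure defined by the residues of $D_\eta$.

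For $r\in\Pi_{2m-1}/(q\bar q)$, the function $rD_\eta$ has no poles other than
those of $D_\eta$, and it is $O(z^{-2})$ at $\infty$. Its residues sum to zero,
which means $\int r\,\dd\mu_n=\int r\,\dd\mu_m$. A nonzero signed measure which
annihilates $\Pi_{2m-1}/|q|^2$ has at least $2m+1$ atoms, by Lagrange
interpolation. Thus $\mu_n$ has more than $m$ atoms.

Let $A$ be the diagonal matrix of the atoms of $\mu_n$, and let $u$ be the vector
of the square roots of their masses. By uniqueness of the rational Gaussian
formula, $\mu_m$ is the formula given by the Rayleigh quotient.
\end{proof}

\end{document}
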